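# A Short Convergence Proof for Power Mean Estimation in Stochastic Continuous Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic-Power-HOOT plans in stochastic Markov Decision Processes (MDPs) with continuous actions. It combines Hierarchical Optimistic Optimization (HOO), a polynomial exploration bonus and power mean backups. The main theorem of Dam (2025) states that, with tuned parameters, the root estimate after $n$ trajectories has bias $\mathcal O(n^{-\zeta})$, $\zeta\in(0,1/2)$. The existing argument carries polynomial tail bounds through a hierarchy of non-stationary bandits. We give a self-contained proof that uses one martingale inequality and one deterministic count. It recovers the original exponent, holds for every power $p\ge1$, and bounds every moment of the error. Its constants do not depend on the HOO depth limit.

## 1 Introduction

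Monte Carlo Tree Search (MCTS) places a bandit at each node of a search tree. The payoffs of that bandit drift while the nodes below it learn, and this drift is the main obstacle to analysis.

The usual remedy is to show that polynomial concentration passes from children to parents. For Stochastic-Power-HOOT, Dam (2025) does this with the non-stationary HOO theorem of Mao et al. (2020), a concentration lemma for random transitions, tail bounds on visit counts, and a case analysis in $p$.

We instead fix one accuracy $\epsilon$ and ask how many visits a node needs to reach it. A child reports each of its early estimates only once, so its parent sees a limited number of inaccurate payoffs. The polynomial bonus eventually outweighs their total effect. After that, the classical optimism argument for HOO applies.

The contributions are:

- *A deterministic bound for power mean HOO.* One count controls the estimate from both sides, for all $p\ge1$, with no assumption on gaps or on uniqueness of the best action.
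- *A short proof of the convergence theorem.* The only outside results used are Hoeffding's lemma and Ville's inequality.
- *An explicit tuning.* We specify the HOO depth limit and show that it can be neither fixed nor arbitrarily large.

## 2 Related Works

HOO is due to Bubeck et al. (2011). Our optimism argument and our count of near-optimal cells and their children are theirs. Auger et al. (2013) used polynomial exploration to force polynomially many visits to each child and obtain high-probability convergence. Shah et al. (2022) developed the recursion on polynomial tails. Mao et al. (2020) extended it to depth-limited HOO, Dam et al. (2024) to power means with random transitions, and Dam (2025) to the combination of the two.

Two recent analyses for finite action sets are closest in method. Kong and Indelman (2026) run a deterministic backward induction on a single high-probability event, with arithmetic backups, and we use the same organization. Tran et al. (2026) treat all finite powers when nodes are indexed by state and depth. They also use the fact that a shared child's successive reports have increasing visit counts.

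Absorbing a corruption budget into an enlarged confidence bound is a known device for corrupted bandits (Lykouris et al., 2018; Kang et al., 2023). Here the algorithm's existing bonus supplies the enlargement.

## 3 Setup and Notations

As in Dam (2025), the MDP has a finite state space $S$, an action space $A\subseteq\mathbb R^m$ and a discount $\gamma\in(0,1)$. A simulator call at $(s,a)$ returns a fresh sample $(r,s')$ with $r\in[0,R_{\max}]$. A playout at $s$ returns a fresh sample in $[0,R_{\max}/(1-\gamma)]$ with mean $V_0(s)$.

We choose units so that $R_{\max}=1-\gamma$, rescaling the exploration and smoothness constants accordingly. All values and estimates then lie in $[0,1]$.

The notation $\lesssim$ hides a constant that may depend on the MDP, the coverings, the horizon and the fixed algorithmic constants. It never depends on the budget $n$, the accuracy $\epsilon$ or the depth limit $\bar H$.

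## 4 Background material

**MCTS Formalization.** Fix a horizon $D\ge1$. A *node* is a pair $(s,d)$ with $0\le d\le D$. Its target value is defined by $\widetilde V(s,D)=V_0(s)$ and, for $d<D$,
$$
\widetilde Q(s,d,a)=\mathbb E\big[r+\gamma\widetilde V(s',d+1)\big],\qquad \widetilde V(s,d)=\sup_a\widetilde Q(s,d,a).
$$
We abbreviate the root $(s_0,0)$ to $s_0$.

**Hierarchical Optimistic Optimization.** HOO uses a fixed binary tree of *cells*. The root cell, at depth $0$, is the action set, and each cell is the union of its two children. For a function $f$ with supremum $f^*$, the *gap* of a cell $P$ is $\Delta(P)=f^*-\sup_Pf$.

## 5 Stochastic Power-HOOT

Each of the $n$ rounds follows a trajectory of length $D$ from $s_0$. Each node with $d<D$ runs its own HOO agent with depth limit $\bar H\ge1$.

### 5.1 Selection and Expansion

Initially only the root cell is *open*. A visit descends from the root cell, always moving to a child with the largest $B$-value. It stops at the first cell that is unopened or has depth $\bar H$. If that cell is unopened, it is opened and an arbitrary action in it is attached to it. The attached action is then played.

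A visit *enters* every cell on its path. Cells of depth $\bar H$ are *leaves*. All visits that enter a given leaf play the same action.

### 5.2 Value Backup and Exploration Strategy

Updates run from depth $D$ up to the root. At depth $D$, the estimate $\widehat V_k(s,D)$ is the average of the node's first $k$ playouts.

At depth $d<D$, the node's $i$-th visit plays an action $X_i$, samples $(r_i,s_i')$, and receives the payoff
$$
Y_i=r_i+\gamma\widehat V(s_i',d+1),
$$
using the child's newly updated estimate. After $k$ visits, let $T_a$ be the number of plays of action $a$ and $\widehat Q_a$ their average payoff. The node's estimate is
$$
\widehat V_k=\Big(\sum_a\frac{T_a}{k}\,\widehat Q_a^{\,p}\Big)^{1/p}.
$$

Let $T_P$ count the visits that have entered $P$, and let $\widehat f_P$ be their average payoff. After the agent's $j$-th visit, each open cell of depth $h\ge1$ has
$$
U_P=\widehat f_P+C\Big(\frac{\tau_j^{\theta_d}}{T_P}\Big)^{y_d}+\nu_1\rho^h,\qquad
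B_P=\min\Big\{U_P,\max_{P'\text{ child of }P}B_{P'}\Big\}. \tag{1}
$$
Unopened cells have $B_P=+\infty$. Here $C,\nu_1>0$ and $\rho\in(0,1)$. In the notation of Dam (2025),
$$
\theta_d=b_{d+1}/\alpha_{d+1}\in(0,1),\qquad y_d=\alpha_{d+1}/\beta_{d+1}\in(0,1].
$$
The clock $\tau_j$ is either *local*, $\tau_j=j$, or *global*, the round in which the $j$-th visit occurs. In both cases it is increasing and $j\le\tau_j\le n$.

Table 1 of Dam (2025) restricts $p$, which we do not need, and requires positive constants with
$$
\begin{gathered}
2<b_d<\alpha_d\le 2b_d,\qquad \alpha_d\le\beta_d/2\qquad(d\le D),\\
\alpha_d=\frac{1-b_{d+1}/\alpha_{d+1}}{1+d'+\beta_{d+1}/\alpha_{d+1}}\cdot\frac{b_{d+1}-3}{2},\qquad \beta_d=b_{d+1}-1\qquad(d<D).
\end{gathered}\tag{2}
$$
The dimension parameter $d'$ is defined in Section 6.1.

**Conventions.** Dam's Algorithm 1 prints $\nu_1\rho^{d+1}$ in (1) and passes the node's own value estimate to the HOO update. The routine analyzed there (Algorithms 2–4) uses $\nu_1\rho^h$ and the payoff of the action played, and we follow that routine. The two descriptions also differ in their clock, so we treat both clocks.

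## 6 Theoretical analysis

We first analyze one HOO agent and then the whole search. Complete proofs are in the appendix.

### 6.1 Theoretical Analysis Framework

At each node with $d<D$, put $f=\widetilde Q(s,d,\cdot)$, so that $f^*=\widetilde V(s,d)$. We make the two structural assumptions of Dam (2025), for a dissimilarity $\ell$ and a constant $\nu_2>0$.

**Assumption 1.** Each cell of depth $h$ has $\ell$-diameter at most $\nu_1\rho^h$ and contains an open $\ell$-ball of radius $\nu_2\rho^h$. At each depth these balls are disjoint.

**Assumption 2 (Smoothness).** For all actions $x,x'$,
$$
f^*-f(x')\le f^*-f(x)+\max\{f^*-f(x),\ell(x,x')\}.
$$

Let $d'>0$ exceed the near-optimality dimension at every node. By the definition of that dimension (Bubeck et al., 2011), the set $\{f\ge f^*-4\nu_1\rho^h\}$ then contains $\lesssim\rho^{-d'h}$ disjoint balls of radius $\nu_2\rho^h$. The assumptions enter only through the following standard consequences.

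**Lemma 1 (Near-Optimal Cells).**

(a) If $P$ has depth $h$ and $\Delta(P)=0$, then $f\ge f^*-\nu_1\rho^h$ on $P$.

(b) For each fixed $u>0$, the number of cells of depth $h$ with $\Delta(P)\le u\rho^h$ is $\lesssim\rho^{-d'h}$.

Throughout, for a target exponent $\zeta>0$, we set
$$
\epsilon=n^{-\zeta},\qquad \bar H=\min\{h\in\mathbb N:\rho^h<\epsilon\}. \tag{3}
$$
Thus $\rho\epsilon\le\rho^{\bar H}<\epsilon$.

### 6.2 Non-stationary Power Mean HOO

The next result is deterministic. We drop the subscript from $\theta_d$ and $y_d$.

**Theorem 1 (Power Mean Accuracy).** Consider $k$ visits to one agent, with arbitrary payoffs $Y_i\in[0,1]$. Let $c>0$ and $\Gamma\ge1$. Suppose that, after each visit, every cell $P$ satisfies
$$
\Big|\sum_{i\text{ entered }P}\big(Y_i-f(X_i)\big)\Big|\le c\,\epsilon\,T_P+\Gamma. \tag{4}
$$
If $f^*>0$, then for every $p\ge1$,
$$
|\widehat V_k-f^*|\lesssim\epsilon+\frac{\Gamma^{1/\theta}+\Gamma\epsilon^{-d'-1}+\tau_k^{\theta}\,\epsilon^{-d'-1/y}}{k}. \tag{5}
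$$
The hidden constant may depend on $c$, $p$ and $f^*$, but not on $\Gamma$ or $k$.

### 6.3 Monte Carlo Tree Search Analysis

**Sampling Noise.** The *noise* of a visit to $(s,d)$ with $d<D$ is
$$
\xi_i=r_i+\gamma\widetilde V(s_i',d+1)-\widetilde Q(s,d,X_i).
$$
At depth $D$, it is the playout minus $V_0(s)$, and we regard the node as having a single cell. The noise involves only true values, so it is conditionally centered however the search behaves.

**Lemma 2 (Noise Bound).** Let $\mathcal E$ be the event that, at all times, for every node and each of its cells $P$,
$$
\Big|\sum_{i\text{ entered }P}\xi_i\Big|\le\epsilon T_P+\epsilon^{-3/2}.
$$
Then $\mathbb P(\mathcal E^c)\lesssim\epsilon^q$ for every fixed $q\ge1$.

**From Bandits to Trees.** A node at depth $d$ will need $\epsilon^{-\kappa_d}$ visits. The three entries in the maximum below match the three terms in the numerator of (5).

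**Theorem 2 (Accuracy at Every Node).** Let $\kappa_D\ge5/2$ and, for $d<D$,
$$
\kappa_d\ge\max\Big\{\frac{\kappa_{d+1}}{\theta_d}+1,\ \ \kappa_{d+1}+d'+2,\ \ \theta_d\lambda_d+1+d'+\frac1{y_d}\Big\}, \tag{6}
$$
where $\lambda_d=\kappa_d$ for the local clock and $\lambda_d=1/\zeta$ for the global clock. Almost surely on $\mathcal E$, every estimate produced with $k\ge\epsilon^{-\kappa_d}$ satisfies
$$
|\widehat V_k(s,d)-\widetilde V(s,d)|\lesssim\epsilon.
$$

**Main MCTS Convergence Result.**

**Theorem 3 (Convergence of Expected Payoff).** Suppose Assumptions 1 and 2 hold. Let $p\ge1$ and $C>0$, and choose $\bar H$ by (3). For every fixed $q\ge1$,
$$
\big|\mathbb E[\widehat V_n(s_0)]-\widetilde V(s_0)\big|\le\Big(\mathbb E\big|\widehat V_n(s_0)-\widetilde V(s_0)\big|^q\Big)^{1/q}=\mathcal O(n^{-\zeta})
$$
in each of the following cases, in all of which $\zeta\in(0,1/2)$.

(i) The clock is local, the exponents $\theta_d\in(0,1)$ and $y_d\in(0,1]$ are arbitrary, and $\zeta>0$ is small enough.

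(ii) The clock is local, the constants satisfy (2), and
$$
0<\zeta\le\zeta^\star:=\frac{1-b_1/\alpha_1}{1+d'+\beta_1/\alpha_1}.
$$
This includes $\zeta=\alpha_0/\beta_0$, since $\zeta^\star>2\alpha_0/\beta_0$.

(iii) The clock is global, the constants satisfy (2) with $\theta_d=1-2^{d-D}$, and $\zeta=\alpha_0/\beta_0$. Such constants exist for every $D$.

*Proof Sketch.* In each case (6) has a solution with $\kappa_0\le1/\zeta$. The root error is then $\lesssim\epsilon$ on $\mathcal E$ and at most $1$ elsewhere. Appendix D gives the details.

**Remark 1 (Comparison with Dam, 2025).** Theorem 4 of that paper asserts the bias bound under tuned parameters, and its proof arrives at the exponent $\alpha_0/\beta_0$. Cases (ii) and (iii) give this for either clock. Case (i) also covers the bonus $Cj^{1/4}T_P^{-1/2}$ used at every depth, which (2) excludes for $D\ge2$. By Markov's inequality, the root error exceeds $z$ with probability $\lesssim n^{-\zeta q}z^{-q}$, so polynomial concentration at the root follows too.

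**Remark 2 (The Depth Limit Must Be Tuned).** The bandit theorem quoted by Dam (2025) asks only that $\rho^{\bar H}<n^{-\alpha/\beta}$, and lets its constant depend on $\bar H$. Restrictions on $\bar H$ from both sides are necessary. Take $D=1$, $A=[0,1]$, dyadic cells with their midpoints attached, zero playouts, and unscaled rewards in $[0,1]$.

- With reward $1-a$ and fixed $\bar H$, the error is always at least $2^{-\bar H-1}$.
- With Bernoulli$(1/2)$ rewards, $p=2$ and $\bar H\ge n$, no action is played twice. Hence $\widehat V_n=(n^{-1}\sum_iY_i^2)^{1/2}\to1/\sqrt2$, whereas $\widetilde V=1/2$.

**Remark 3 (Unshared Nodes).** Dam's Algorithm 1 indexes agents by state and depth, as we do. If they are indexed by histories, a node has at most $|S|2^{\bar H+1}\lesssim\epsilon^{-\mu}$ children, where $\mu=\log2/\log(1/\rho)$. Each child is named by a cell and a successor state, so the union bound in Lemma 2 still has polynomially many terms. The proof of Theorem 2 then applies with $\kappa_{d+1}+\mu$ in place of $\kappa_{d+1}$ in (6), and Theorem 3(i) remains true.

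## 7 Conclusion

The convergence of Stochastic-Power-HOOT follows from a count of visits. Children send a limited number of inaccurate estimates, the polynomial bonus absorbs them, and almost all the weight of the power mean falls on well-sampled, near-optimal actions. We do not claim that the resulting exponent is optimal.

## A Outline

Section B proves the two lemmas, Section C proves Theorem 1, and Section D proves Theorems 2 and 3.

## B Supporting Lemmas

**Proof of Lemma 1.** Let $P$ have depth $h$. In Assumption 2, take $x\in P$ with $f(x)\to\sup_Pf$. This gives
$$
f^*-f\le\Delta(P)+\max\{\Delta(P),\nu_1\rho^h\}\quad\text{on }P,
$$
which proves (a).

The same bound shows that cells with $\Delta(P)\le2\nu_1\rho^h$ lie in $\{f\ge f^*-4\nu_1\rho^h\}$. They contain disjoint balls of radius $\nu_2\rho^h$, so (b) holds for $u=2\nu_1$.

For general $u$, fix an integer $j\ge0$ with $u\rho^j\le2\nu_1$. If $h\ge j$ and $\Delta(P)\le u\rho^h$, the ancestor of $P$ at depth $h-j$ has gap at most $2\nu_1\rho^{h-j}$. Each such ancestor has $2^j$ descendants at depth $h$. If $h<j$, there are fewer than $2^j$ cells of depth $h$. ∎

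**Proof of Lemma 2.** We use two classical facts.

- A centered variable $\xi$ confined to an interval of length $1$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2/8}$ for all real $t$ (Hoeffding, 1963).
- A nonnegative supermartingale started at $1$ ever reaches a level $z>0$ with probability at most $1/z$ (Ville, 1939).

Fix a node, a cell $P$ and a sign, and order all simulator and playout calls in time. Whether a call belongs to a visit entering $P$ is known before the call. Given the past, its noise is centered and confined to an interval of length $1$. Taking $t=\pm8\epsilon$ shows that
$$
\exp\Big(8\epsilon\Big(\pm\sum_{i\text{ entered }P}\xi_i-\epsilon T_P\Big)\Big)
$$
is a supermartingale started at $1$. So the inner difference ever exceeds $\epsilon^{-3/2}$ with probability at most $e^{-8/\sqrt\epsilon}$. A union bound gives
$$
\mathbb P(\mathcal E^c)\le(D+1)\,|S|\,2^{\bar H+2}e^{-8/\sqrt\epsilon}.
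$$
By (3), $2^{\bar H}$ is at most polynomial in $1/\epsilon$, and the claim follows. ∎

## C Convergence in Non-stationary Bandits

**Proof of Theorem 1.** Let $\bar f_P$ be the average of $f(X_i)$ over the visits that have entered $P$. Both $\widehat f_P$ and $\bar f_P$ lie in $[0,1]$, so (4) gives
$$
|\widehat f_P-\bar f_P|\le c\epsilon+\min\{1,\Gamma/T_P\}. \tag{7}
$$

**Late visits are optimistic.** Put $k_0=\lceil(\Gamma C^{-1/y})^{1/\theta}\rceil$, and call the visits after the $k_0$-th *late*. For $j\ge k_0$, since $\tau_j\ge j$ and $y\le1$,
$$
C(\tau_j^\theta/T_P)^y\ge(\Gamma/T_P)^y\ge\min\{1,\Gamma/T_P\}.
$$
By (7) and Lemma 1(a), every open non-root cell of gap zero then has $U_P\ge f^*-c\epsilon$.

Each cell of gap zero has a child of gap zero. Follow such children from the root to the first unopened cell, where $B=+\infty$. Going back up with (1) shows that some cell of depth $1$ has $B\ge f^*-c\epsilon$. Also by (1), $B$ does not decrease along the selected path, and $U\ge B$. Therefore
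$$
U_P\ge f^*-c\epsilon\quad\text{whenever a late visit enters an already open non-root cell }P. \tag{8}
$$

**Few cells are heavy.** Put $M=\Gamma/\epsilon+\tau_k^\theta\epsilon^{-1/y}\ge1$. Call a cell *heavy* if it is the root, or if some late visit enters it when its count is already at least $M$.

Let $P$ be heavy, of depth $h\ge1$. At the moment of such a visit, $\Gamma/T_P\le\epsilon$ and the bonus is at most $C\epsilon$. Since $\epsilon\le\rho^{h-1}$, (7) and (8) give, at that moment,
$$
\Delta(P)\le f^*-\bar f_P\le\nu_1\rho^h+(2c+1+C)\epsilon\lesssim\rho^h. \tag{9}
$$
By Lemma 1(b), the number $K$ of heavy cells satisfies
$$
K\lesssim\sum_{h\le\bar H}\rho^{-d'h}\lesssim\epsilon^{-d'}.
$$

**Most visits end in accurate leaves.** A non-heavy cell receives at most $M+1$ late visits. A late visit that does not end in a heavy leaf either enters a non-heavy child of a heavy cell, or opens a heavy cell. So the number $N$ of visits that do not end in a heavy leaf satisfies
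$$
N\le k_0+2K(M+1)+K\lesssim\Gamma^{1/\theta}+\epsilon^{-d'}M.
$$

In a heavy leaf $P$, all visits play one action, so $\bar f_P$ does not change over time. Thus (9) gives $0\le f^*-\bar f_P\lesssim\epsilon$. After visit $k$ we have $T_P\ge M$, so (7) gives $|\widehat f_P-f^*|\lesssim\epsilon$. By the triangle inequality,
$$
\sum_aT_a|\widehat Q_a-f^*|=\sum_a\Big|\sum_{i:X_i=a}(Y_i-f^*)\Big|\le\sum_{P\text{ heavy leaf}}T_P|\widehat f_P-f^*|+N\lesssim\epsilon k+N.
$$

**The power mean.** For $v,z\in[0,1]$ with $v>0$, we have $v^{p-1}|z-v|\le|z^p-v^p|\le p|z-v|$. Hence
$$
(f^*)^{p-1}|\widehat V_k-f^*|\le\Big|\sum_a\frac{T_a}{k}\big(\widehat Q_a^{\,p}-(f^*)^p\big)\Big|\le\frac pk\sum_aT_a|\widehat Q_a-f^*|\lesssim\epsilon+\frac Nk.
$$
Substituting the bound on $N$ and the value of $M$ gives (5). ∎

## D Convergence in Monte Carlo Tree Search

**Proof of Theorem 2.** At a node of value zero, almost surely every reward or playout is zero and every successor has value zero. By backward induction, all its estimates are zero. It remains to treat nodes of positive value, which we do by backward induction on $d$.

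**Initial step.** At depth $D$, the error on $\mathcal E$ is at most $\epsilon+\epsilon^{-3/2}/k$. This is at most $2\epsilon$ when $k\ge\epsilon^{-5/2}$.

**Inductive step.** At a node of depth $d<D$,
$$
Y_i-f(X_i)=\xi_i+\gamma\big(\widehat V(s_i',d+1)-\widetilde V(s_i',d+1)\big).
$$
A child's visit count increases each time it reports an estimate. So, over the whole run, at most $|S|\epsilon^{-\kappa_{d+1}}$ reports from depth $d+1$ have count below $\epsilon^{-\kappa_{d+1}}$. Each of these has error at most $1$. All other reports have error $\lesssim\epsilon$ by induction.

Adding the noise bound on $\mathcal E$, we obtain (4) with a constant $c$ and
$$
\Gamma=(|S|+1)\,\epsilon^{-\kappa_{d+1}}.
$$
For $k\ge\epsilon^{-\kappa_d}$, either clock satisfies $\tau_k^{\theta_d}/k\le\epsilon^{\kappa_d-\theta_d\lambda_d}$. Theorem 1 now gives
$$
|\widehat V_k-f^*|\lesssim\epsilon+\epsilon^{\kappa_d-\kappa_{d+1}/\theta_d}+\epsilon^{\kappa_d-\kappa_{d+1}-d'-1}+\epsilon^{\kappa_d-\theta_d\lambda_d-d'-1/y_d}.
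$$
By (6), each exponent is at least $1$. There are finitely many nodes, so one constant serves them all. ∎

**Proof of Theorem 3.** Suppose (6) has a solution with $\kappa_D\ge5/2$ and $\kappa_0\le1/\zeta$. Then $\zeta<1/2$, and the root receives $n=\epsilon^{-1/\zeta}\ge\epsilon^{-\kappa_0}$ visits. Theorem 2 and Lemma 2 give
$$
\mathbb E\big|\widehat V_n(s_0)-\widetilde V(s_0)\big|^q\lesssim\epsilon^q+\mathbb P(\mathcal E^c)\lesssim n^{-\zeta q}.
$$
The bias bound follows from Jensen's inequality. It remains to solve (6).

**Case (i).** Set $\kappa_D=5/2$. The third requirement reads $\kappa_d\ge(1+d'+1/y_d)/(1-\theta_d)$, so we can choose $\kappa_{D-1},\dots,\kappa_0$ in turn. Any $\zeta\le1/\kappa_0$ works.

**Case (ii).** Put $w_d=\beta_d/\alpha_d$, so that $1/y_d=w_{d+1}$, and let $g_d=(1+d'+w_{d+1})/(1-\theta_d)$. Conditions (2) give $w_d\ge2$ and, for $d<D$,
$$
\theta_d\ge\tfrac12,\qquad w_d=\frac{2(b_{d+1}-1)}{b_{d+1}-3}\,g_d>2g_d. \tag{10}
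$$
Take $\kappa_D=5/2$ and $\kappa_d=g_d$ for $d<D$. The third requirement of (6) holds with equality. Since $\kappa_{d+1}\le w_{d+1}+\frac12$, the other two entries are at most $2(1+d'+w_{d+1})\le g_d$. Finally, $1/\kappa_0=\zeta^\star>2/w_0$.

**Case (iii).** Keep this notation, so $1/\zeta=w_0$, and put $G=1+d'+w_1$. By (10), $w_d\ge4w_{d+1}$, and so $G\ge2^D$. Also by (10), $w_0\ge2^{D+1}G$. Take
$$
\kappa_d=(1-2^{d-D})\,w_0+G.
$$
Then $\kappa_D=G\ge5/2$ and $\kappa_0\le w_0$. The third requirement of (6) holds because $w_{d+1}\le w_1$. With $\sigma=2^{d-D}$, the other two follow from
$$
\kappa_d-\kappa_{d+1}=\sigma w_0\ge2G\ge d'+2
$$
and
$$
\theta_d(\kappa_d-1)-\kappa_{d+1}=\sigma^2w_0-\sigma G-(1-\sigma)\ge\sigma G-1\ge0.
$$

To construct such constants, take $\beta_D=2\alpha_D$. Define the others by $b_{d+1}=\theta_d\alpha_{d+1}$, the recursion in (2), and $b_0=\alpha_0/2$. As $\alpha_D\to\infty$, backward induction shows that each $w_d$ stays bounded and each $b_d\to\infty$. So (2) holds for large $\alpha_D$. ∎
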